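# THE PRICE OF NONNEGATIVITY FOR KERNEL AND EXPANSION DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel or series estimate can be nonnegative even though its kernel is not. We determine how small the mean integrated squared error of such estimates can be over a periodic Sobolev ball of order $s$ in $d$ dimensions. The radius is assumed to exceed the smallest one at which a density can vanish. Put $\sigma=\max\{\min(s,2),\,s-d/2\}$.

Among linear estimators that are densities with probability at least $1/2$, the best maximal risk has order $n^{-2\sigma/(2\sigma+d)}$. For every $s>2$ this is worse than the minimax rate by a power of $n$. When $s>2+d/2$ and the probability tends to one, we also find the asymptotic constant in terms of a convex program. The optimal filter is then Wahba's, in place of Pinsker's.

The same lower bound holds, up to a logarithmic factor, for data-dependent decreasing multipliers in every fixed orthonormal system with polynomially many terms. For the trigonometric system with $n/\log^2n$ terms there is no logarithmic factor, and for bounded densities cross-validation under the nonnegativity constraint attains the rate without knowledge of $s$.

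## 1. Introduction

### 1.1 A Review of Nonnegative Density Estimation

Most classical density estimators have the form studied by Whittle (1958),
$$\hat f(x)=\frac1n\sum_{i=1}^nK(x,X_i).$$
The form includes the estimators of Rosenblatt (1956), the series estimators of Čencov (1962) and Watson (1969), and linear spline and wavelet estimators.

The estimate is nonnegative for every sample only if $K\ge0$. Rosenblatt observed that a nonnegative kernel limits the mean squared error to the order $n^{-4/5}$, however smooth the density may be. Kernels that change sign escape this limit. Efroimovich and Pinsker (1982) showed that on Sobolev ellipsoids a linear estimator, with Pinsker's multipliers $(1-|hk|^s)_+$, is asymptotically minimax among all estimators.

The usual remedies for negative values leave the class of kernel estimators. Terrell and Scott (1980) combine two estimates nonlinearly. Gajek (1986), Hall and Murison (1993), and Glad, Hjort, and Ushakov (2003) correct an estimate after it has been computed. Del Aguila Pla and Unser (2022) fit the coefficients of an expansion under nonnegativity constraints.

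There is an intermediate possibility. The kernel may change sign while the estimate stays nonnegative, either for most samples or for the sample at hand. Rosenblatt's argument does not apply to such estimates, and to our knowledge their attainable accuracy has not been determined.

### 1.2 Data Based Smoothing Under the Constraint

This possibility underlies the thesis of Rossi (1988). There the multipliers of an expansion form a *smoothing policy*, and a policy is allowed when it produces a density for the observed data. Particular attention is given to decreasing policies, chosen by cross-validation as in Rudemo (1982) and Bowman (1984). The thesis solves the optimization problem without the nonnegativity constraint, argues that the constraint is likely to be inactive when the density is near the initial guess, and recommends restoring it when it is violated.

Without the constraint, decreasing policies are well understood. Oracle inequalities were given by Beran and Dümbgen (1998) for sequence models, and by Dalelane (2005) and Rigollet (2006) for densities. These results do not say what restoring the constraint costs, or whether a better basis or selection rule could avoid the cost.

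### 1.3 A Preview of the Paper

We answer these questions for periodic Sobolev balls whose radius exceeds the critical value $R_0$ of section 2.1. The best order of the risk is as follows.

| Smoothness | No constraint | Estimate must be a density |
|---|---|---|
| $0<s\le2$ | $n^{-2s/(2s+d)}$ | $n^{-2s/(2s+d)}$ |
| $2<s\le2+d/2$ | $n^{-2s/(2s+d)}$ | $n^{-4/(4+d)}$ |
| $s>2+d/2$ | $n^{-2s/(2s+d)}$ | $n^{-(2s-d)/(2s)}$ |

Thus Rosenblatt's limit persists for a further $d/2$ derivatives. Beyond that point it can be passed, but $d/2$ derivatives are lost.

Section 2 constructs the least favorable densities and the policies that attain these rates. Section 3 proves the table for all nonrandom kernels and finds the exact asymptotic risk in the last row. Section 4 treats data-dependent decreasing policies. The lower bound is proved for every orthonormal system of polynomial size up to a logarithmic factor, and constrained cross-validation in the trigonometric system is shown to have exactly the stated order for bounded densities. Section 5 exhibits the loss for one fixed density. Two probability lemmas are proved in the appendices.

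The exponent in the last row is the one Wahba (1975) found, for $d=1$, for estimation at a single point. Spline filters are also known to be optimal linear estimators in such pointwise problems (Li, 1982). Our proofs show that nonnegativity forces the integrated error to pay the worst pointwise bias.

## 2. The Nonnegativity Constraint

### 2.1 The Setting

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on the torus $[0,1)^d$. Write $|x|$ for the distance from $x$ to $0$ and $\|\cdot\|$ for the $L_2$ norm. Let $f_k$ be the coefficient of $e_k(x)=e^{2\pi ik\cdot x}$ in $f$. Set
$$\|f\|_s^2:=\sum_{k\ne0}|k|^{2s}|f_k|^2,\qquad \mathcal F:=\{\text{densities } f:\ \|f\|_s\le R\}.$$

Let $R_0:=(\sum_{k\neq0}|k|^{-2s})^{-1/2}$, which is $0$ when $s\le d/2$. If $R<R_0$, every member of $\mathcal F$ is at least $1-R/R_0$. **Throughout we assume $R>R_0$.** Define
$$\sigma:=\max\{\min(s,2),\,s-d/2\},\qquad h:=n^{-1/(2\sigma+d)},\qquad \rho_n:=h^{2\sigma}=\frac1{nh^d},$$
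and $L:=\log n$.

Risk means $E\|\hat f-f\|^2$, and $\hat f\ge0$ is understood almost everywhere. Positive constants $c,C$ may depend on $s,d,R$ and on bounds named in a statement, and $n$ is sufficiently large.

We use the classical lower bound: every estimator has risk at least $cn^{-2s/(2s+d)}$ at some $f\in\mathcal F$ with $f\le3$. It is obtained by the hypercube method (Bretagnolle and Huber, 1979; Tsybakov, 2009) and is needed only for $s\le2$.

Since $|x|^2\le C\sum_i|1-e^{2\pi ix_i}|^2$, Parseval's identity gives, for $J=\sum a_ke_k$,
$$\int|x|^2|J(x)|^2dx\le C\sum_{|k-k'|=1}|a_k-a_{k'}|^2.\tag{2.1.1}$$

### 2.2 Densities With a Zero

Let $G:=\sum_{0<|k|\le N_0}|k|^{-2s}e_k$ and $g:=1-G/G(0)$. Then $\|g\|_s=G(0)^{-1/2}$, so we can fix $N_0\ge1$ with $R_1:=\|g\|_s<R$. The function $g$ is an even density satisfying
$$g\le2,\qquad c_0|x|^2\le g(x)\le C|x|^2.$$
Let $V$ be the space of real trigonometric polynomials with frequencies $|k|\le N_0$.

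The next lemma gives a density within $Cn^{-1/2}$ of a member of $V$ that dips below zero by $c\sqrt{\rho_n}$. An accurate linear method must reproduce the polynomial and cannot respond strongly to so small a perturbation. This reasoning is related to the modulus of continuity of Donoho and Liu (1991).

**LEMMA 2.1**

*Let $s>2$. There is $c_1>0$ such that, with $\delta:=c_1\sqrt{\rho_n}$, for every $z$ there is $f^z=p^z+q^z\in\mathcal F$ satisfying*
$$p^z\in V,\qquad \|p^z\|\le C,\qquad p^z(z)\le-\delta,\qquad\|q^z\|\le Cn^{-1/2},$$
$$c|x-z|^2\le f^z(x)\le\min\{3,\,C|x-z|^2\}.$$

**PROOF**

Take a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $|x|\le1/2$ and to $0$ on $|x|\ge1$. Put $q(x):=\delta\chi(x/h)$ and $v:=g-\delta+q$.

On $|x|\le h/2$ we have $v=g$. Elsewhere $g\ge c_0h^2/4\ge2\delta$, provided $c_1\le c_0/8$, because $\sigma\ge2$. Hence $g/2\le v\le g$, and $\mu:=\int v$ lies in $[1-\delta,1]$.

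By scaling, and because $\sigma\ge s-d/2$,
$$\|q\|\le C\delta h^{d/2}=Cc_1n^{-1/2},\qquad \|q\|_s\le C\delta h^{d/2-s}\le Cc_1.$$
Thus $\|v/\mu\|_s\le(R_1+Cc_1)/(1-\delta)\le R$ for small $c_1$. Let $p^z$ and $q^z$ be the translates by $z$ of $(g-\delta)/\mu$ and $q/\mu$. ∎

### 2.3 Policies That Give Densities

Real even multipliers $(a_k)$ define the estimator $\hat f(x)=n^{-1}\sum_iJ(x-X_i)$, where $J=\sum a_ke_k$. Its fluctuations are small where $f$ is small.

**LEMMA 2.2**

*Let $f$ be a density with second derivatives bounded by $C$. In this lemma $h$ may be any power $n^{-\theta}$ with $0<\theta<1/d$. Put $t:=(nh^d)^{-1/2}$, and suppose*
$$|a_k|\le C,\qquad\sum_k(1+h|k|)|a_k|\le Ch^{-d},\qquad\sum_{|k-k'|=1}(a_k-a_{k'})^2\le Ch^{1-d}.$$
*Then with probability at least $1-1/n$,*
$$\hat f(x)\ge E\hat f(x)-f(x)/2-o(t)\quad\text{for all }x,$$
*where $o(t)$ is nonrandom and uniform in $f$.*

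**PROOF**

Since $f(x+y)\ge0$, the bound on second differences gives $f(x-y)\le2f(x)+C|y|^2$. By (2.1.1),
$$EJ(x-X_1)^2\le Ch^{-d}(f(x)+h).$$
Also $|J|\le Ch^{-d}$. Apply Bernstein's inequality on a grid of mesh $n^{-4}$. With the stated probability, at every grid point
$$|\hat f-E\hat f|\le Ct\sqrt{(f+h)L}+Ct^2L\le f/2+Ct\big(\sqrt{hL}+tL\big).$$
The functions $J$ and $f$ have Lipschitz constants $O(n^2)$. Passing to all $x$ therefore adds $O(n^{-2})$. ∎

**LEMMA 2.3**

*For every $s>0$ there are nonrandom multipliers $a_k\in[0,1]$, nonincreasing in $|k|$, with $a_0=1$ and $a_k=0$ for $|k|>1/h$, such that for all $f\in\mathcal F$*
$$E\|\hat f-f\|^2\le C\rho_n,\qquad P(\hat f\ge0)\ge1-1/n.$$

**PROOF**

Suppose first that $s\le2+d/2$. Let $\psi\ge0$ be smooth, radially nonincreasing and supported in $|u|\le1/2$, with $\int\psi^2=1$. Then $a:=\psi*\psi$ is radially nonincreasing, has a nonnegative Fourier transform, and satisfies $0\le1-a(u)\le C\min(1,|u|^2)$. Take $a_k=a(hk)$. Poisson summation gives $J\ge0$. The squared bias is $O(h^{2\min(s,2)})$ and the variance is $O(1/(nh^d))$.

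Now let $s>2+d/2$, so that second derivatives are bounded on $\mathcal F$. Let $\tilde f$ have multipliers $1\{|k|\le1/h\}$. They satisfy the conditions of Lemma 2.2, and
$$\|E\tilde f-f\|_\infty\le R\Big(\sum_{|k|>1/h}|k|^{-2s}\Big)^{1/2}\le C\sqrt{\rho_n}.$$
Hence $\tilde f\ge-u$ with probability at least $1-1/n$, where $u:=C'\sqrt{\rho_n}$. Set
$$\hat f:=(\tilde f+u)/(1+u).\tag{2.3.1}$$
Its multipliers have the required form, and $\|\hat f-f\|\le\|\tilde f-f\|+uR$. ∎

## 3. Kernel Estimators

In this section a *kernel estimator* is $\hat f(x)=n^{-1}\sum_iK(x,X_i)$, where $K$ is any nonrandom real measurable function with $\int K(x,y)dx=1$. It may depend on $n$, $s$ and $R$. Write $Kf(x):=\int K(x,y)f(y)dy$ and
$$\varepsilon^2:=\sup_{\mathcal F}E\|\hat f-f\|^2,\qquad\omega:=\inf_{\mathcal F}P(\hat f\ge0).$$

For lower bounds we may assume $\varepsilon\le1$ and $\omega>0$. The risk at $f=1$ then gives
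$$\iint K^2\le n\varepsilon^2+4.\tag{3.0.1}$$
For any fixed $B$, almost every $x$ satisfies
$$Kf(x)\ge-\Big\{\frac{(1-\omega)B}{\omega n}\Big\}^{1/2}\|K(x,\cdot)\|\quad\text{for all }f\in\mathcal F\text{ with }f\le B.\tag{3.0.2}$$
To see this, fix $f$. By Fubini's theorem $P(\hat f(x)\ge0)\ge\omega$ for almost every $x$. Since $\operatorname{Var}\hat f(x)\le B\|K(x,\cdot)\|^2/n$, Cantelli's inequality gives the bound for this $f$. It extends from a countable dense set to all $f$ by $L_2$ continuity.

### 3.1 The Optimal Rate

**THEOREM 3.1**

*If $s>2$, every kernel estimator satisfies*
$$\varepsilon^2+1/n\ge c\,\omega\,\rho_n.$$
*For every $s>0$ and every fixed $\omega_0\in(0,1)$, the infimum of $\varepsilon^2$ over kernel estimators with $\omega\ge\omega_0$ is of exact order $\rho_n$.*

**PROOF**

Let $v_0=1,v_1,\dots$ be an orthonormal basis of $V$. The densities $1$ and $1+cv_j$, $j\geq1$, belong to $\mathcal F$, so $\|Kv_j-v_j\|\le C\varepsilon$ for all $j$. By Lemma 2.1 and (3.0.2), for almost every $z$,
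$$\begin{aligned}\delta&\le-p^z(z)=(Kp^z-p^z)(z)+Kq^z(z)-Kf^z(z)\\&\le C\sum_j|Kv_j-v_j|(z)+C(\omega n)^{-1/2}\|K(z,\cdot)\|.\end{aligned}$$
Integrating over $z$ and using (3.0.1) gives $\delta\le C\omega^{-1/2}(\varepsilon+n^{-1/2})$. This is the first assertion. The second follows from it, from Lemma 2.3, and from the classical lower bound when $s\le2$. ∎

In particular, for $s>2$, every kernel estimator that attains the usual minimax rate has $\omega\to0$.

### 3.2 The Optimal Smoothing Policy

Suppose $s>2+d/2$. Call a finitely supported real even sequence $\ell=(\ell_k)_{k\ne0}$ a *lift* if
$$\sum_{k\ne0}\ell_kf_k\ge\big(R^2-\|f\|_s^2\big)^{1/2}\quad\text{whenever } f\in\mathcal F,\ f(0)=0.$$
The right side is the part of the radius still available for a high frequency perturbation at the zero. Define
$$M(\ell):=\sup_{f\in\mathcal F}\Big(\sum_{k\neq0}\ell_k^2|f_k|^2\Big)^{1/2},\qquad\kappa:=\inf\{M(\ell):\ell\text{ is a lift}\}.$$
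Thus $\kappa$ is the value of a convex program that depends only on $s$, $d$ and $R$.

Fourier series converge uniformly over $\mathcal F$. Hence there is $N_1$ such that
$$-\sum_{0<|k|\le N}f_k\ge\tfrac12\qquad(N\ge N_1,\ f\in\mathcal F,\ f(0)=0).\tag{3.2.1}$$
Therefore $\ell_k=-2R\cdot1\{|k|\le N_1\}$ is a lift, and $\kappa<\infty$. Testing a lift against $g$ gives $(R^2-R_1^2)^{1/2}\le CM(\ell)$, so $\kappa>0$.

Consider the policy of Wahba (1981), called the power rate policy by Rossi (1988), with the following choice of parameter:
$$\alpha_k^*:=\frac n{n+\kappa^{-2}|k|^{2s}}.$$
Put
$$\rho_n^*:=\sum_{k\ne0}\frac1{n+\kappa^{-2}|k|^{2s}}\ \sim\ \kappa^{d/s}\,n^{-1+d/(2s)}\int_{\mathbb R^d}\frac{du}{1+|u|^{2s}}.$$

**THEOREM 3.2**

*Let $s>2+d/2$.*

*(i) Every sequence of kernel estimators with $\omega\to1$ has $\varepsilon^2\ge(1-o(1))\rho_n^*$.*

*(ii) The bound is attained, with $\omega\geq1-1/n$, by multipliers $\tilde\alpha$ satisfying $\sum_k|\tilde\alpha_k-\alpha_k^*|\to0$.*

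*(iii) If a sequence with $\omega\to1$ attains the bound, then $\alpha_k:=\operatorname{Re}\langle Ke_k,e_k\rangle$ satisfies*
$$\sum_k(\alpha_k-\alpha_k^*)^2=o\Big(\sum_k\alpha_k^{*2}\Big).$$

**PROOF**

*Reduction to multipliers.* For (i) and (iii) we may assume $\varepsilon^2=O(\rho_n)$. Put
$$a_k:=\langle Ke_k,e_k\rangle,\qquad\beta_k:=1-\alpha_k,\qquad b:=M(\beta),$$
and note that $\beta$ is even and $\beta_0=0$. Let $\tau_zf:=f(\cdot-z)$, and average the risk at $\tau_zf$ over $z$.

The function $\int\tau_{-z}(K\tau_zf-\tau_zf)\,dz$ has coefficients $(a_k-1)f_k$. By Jensen's inequality the average squared bias is at least $\sum\beta_k^2|f_k|^2$. The average integrated variance is
$$\frac1n\Big(\iint K^2-\int\|K\tau_zf\|^2dz\Big)\ge\frac1n\Big(\sum\alpha_k^2-C\Big).$$
Consequently $b\le\varepsilon$ and
$$\varepsilon^2\ge b^2+\frac1n\sum\alpha_k^2-\frac Cn.\tag{3.2.2}$$

Next, $\int(K\tau_zf)(z)\,dz=\sum a_kf_k$, and $\mathcal F$ is uniformly bounded. Apply (3.0.2) to the translates of $f$ and of its reflection, and use (3.0.1). Since $\omega\to1$, there is $0\le\zeta=o(\sqrt{\rho_n})$ with $\sum\alpha_kf_k\ge-\zeta$ on $\mathcal F$. In particular,
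$$\sum_{k\neq0}\beta_kf_k\le\zeta\quad\text{whenever } f\in\mathcal F,\ f(0)=0.\tag{3.2.3}$$

*Extraction of a lift.* Fix $\theta\in(0,1/2)$. For $N\ge N_1$ put
$$t_N^2:=\sum_{|k|>N}\beta_k^2|k|^{-2s}.$$
This is finite and positive because $\alpha_k\to0$ as $|k|\to\infty$.

Take an even $f\in\mathcal F$ with $f(0)=0$, and let $A:=(R^2-\|f\|_s^2)^{1/2}$. Define $w$ by
$$w_k:=f_k\quad(|k|\le N),\qquad w_k:=A\beta_k|k|^{-2s}/t_N\quad(|k|>N).$$
Then $\|w\|_s\le R$. The difference $w-f$ is even, has only frequencies $|k|>N$, and satisfies $\|w-f\|_s\le2R$. By the Cauchy–Schwarz inequality,
$$|w(0)|\le\eta_N,\qquad|w(x)-w(0)-f(x)|\le\eta_N|x|^2,$$
where $\eta_N:=C(\sum_{|k|>N}|k|^{4-2s})^{1/2}\to0$.

Fix $N$, independently of $n$ and $f$, so that $\eta_N\le\theta\min\{c_0,\,1-R_1/R\}$. Put
$$v:=(1-\theta)\big(w-w(0)\big)+\theta g.$$
Then $v\ge0$, $v(0)=0$, $|\int v-1|\le\eta_N$, and $\|v\|_s\le R-\theta(R-R_1)$. Hence $v/\int v\in\mathcal F$, and (3.2.3) gives
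$$(1-\theta)\Big(\sum_{0<|k|\le N}\beta_kf_k+At_N\Big)+\theta\sum\beta_kg_k\le2\zeta.$$
Since $g$ is a fixed polynomial in $\mathcal F$, we have $|\sum\beta_kg_k|\le Cb$. Therefore
$$At_N\le-\sum_{0<|k|\le N}\beta_kf_k+e,\qquad e:=C\theta b+4\zeta.$$

By (3.2.1), the sequence $\ell_k:=-(\beta_k+2e)/t_N$, $0<|k|\le N$, satisfies the defining inequality of a lift for even $f$. It then does so for all $f$, since taking the even part preserves $\sum\ell_kf_k$ and does not increase $\|f\|_s$. Thus
$$\kappa t_N\le b+2eR\le(1+C\theta)b+C\zeta.\tag{3.2.4}$$

*Proof of (i) and (iii).* By (3.2.2), (3.2.4), and completion of the square,
$$\begin{aligned}(1+C\theta)\varepsilon^2&\ge\sum_{|k|>N}\Big\{\kappa^2(1-\alpha_k)^2|k|^{-2s}+\frac{\alpha_k^2}n\Big\}-o(\rho_n)\\&\ge\rho_n^*+\frac1n\sum_{|k|>N}(\alpha_k-\alpha_k^*)^2-o(\rho_n).\end{aligned}$$
Here $C$ does not depend on $\theta$, so (i) follows by letting $\theta\to0$. The finitely many $\alpha_k$ with $|k|\le N$ are bounded because $b\le1$. Also $\sum\alpha_k^{*2}\asymp n\rho_n\to\infty$. This gives (iii).

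*Proof of (ii).* Now put $\beta_k:=1-\alpha_k^*$ and $t^2:=\sum_{k\ne0}\beta_k^2|k|^{-2s}\asymp\rho_n$. Given $\eta\in(0,1)$, choose a lift with $M(\ell)\le\kappa+\eta$. Set $\tilde\alpha_0:=1$ and, for $k\ne0$,
$$\ell_k':=\ell_k-2\eta\,1\{|k|\le N_1\},\qquad\tilde\alpha_k:=\alpha_k^*+t\ell_k'.$$
We have $\beta_k|k|^{-s}\le Cn^{-1/2}=o(t)$. The maximal risk is therefore at most
$$(\kappa+C\eta)^2t^2+\frac1n\sum_{k\ne0}\alpha_k^{*2}+o(\rho_n)\le(1+C\eta+o(1))\rho_n^*.$$

We claim that, for large $n$,
$$E\hat f(x)\ge f(x)/2+\eta t/2\quad\text{for all }x\text{ and all }f\in\mathcal F.\tag{3.2.5}$$
By translation it suffices to take $x=0$. If the claim fails along a sequence $f^{(n)}$, then
$$\frac{f^{(n)}(0)}{2t}-\frac1t\sum\beta_kf_k^{(n)}+\sum\ell_k'f_k^{(n)}<\frac\eta2.\tag{3.2.6}$$
The last two terms on the left are bounded, so $f^{(n)}(0)\to0$. A subsequence converges uniformly to some $f\in\mathcal F$ with $f(0)=0$.

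For each fixed $k$ we have $\beta_k/t\to0$. Apply the Cauchy–Schwarz inequality to the terms $|k|>N$, let $n\to\infty$, and then let $N\to\infty$. This gives
$$\limsup\frac1t\sum\beta_kf_k^{(n)}\le(R^2-\|f\|_s^2)^{1/2}.$$
By (3.2.1), the limit of $\sum\ell'_kf_k^{(n)}$ is at least $(R^2-\|f\|_s^2)^{1/2}+\eta$. This contradicts (3.2.6) and proves (3.2.5).

Finally, $\alpha_k^*=(1+\kappa^{-2}|hk|^{2s})^{-1}$, so $\tilde\alpha$ satisfies the conditions of Lemma 2.2. That lemma and (3.2.5) give $\omega\ge1-1/n$. Letting $\eta\to0$ sufficiently slowly completes the proof. ∎

## 4. Decreasing Multiplier Policies

A policy chosen from the data could try to repair the estimate exactly where it is negative. We show that a decreasing policy cannot do this efficiently, even if it is also allowed to depend on $f$.

Let $\phi_0=1,\phi_1,\dots,\phi_m$ be real, nonrandom and orthonormal. Bars denote sample averages, and sums over $r$ run from $1$ to $m$. Define
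$$\mathcal D:=\{\alpha:1\ge\alpha_1\ge\dots\ge\alpha_m\ge0\},\qquad\hat f_\alpha:=1+\sum\alpha_r\bar\phi_r\phi_r.$$
Rossi's class of allowed decreasing policies is
$$\mathcal D_+:=\{\alpha\in\mathcal D:\hat f_\alpha\ge0\}.$$
This is a random compact convex set containing $0$.

Put $\gamma_r:=E\phi_r(X_1)$, $\xi_r:=\bar\phi_r-\gamma_r$, and $K_\alpha u:=\int u+\sum\alpha_r\langle u,\phi_r\rangle\phi_r$. We often suppress $\alpha$ in
$$I:=\|\hat f_\alpha-f\|^2,\qquad b:=\|f-K_\alpha f\|,\qquad D:=1+\sum\alpha_r^2.$$
Then
$$I=b^2+\sum\alpha_r^2\xi_r^2-2\sum\alpha_r(1-\alpha_r)\gamma_r\xi_r.\tag{4.0.1}$$
If $f=f^z$ and $\hat f_\alpha(z)\ge0$, Lemma 2.1 gives
$$\delta\le|(p^z-K_\alpha p^z)(z)|+|K_\alpha q^z(z)|+\Big|\sum\alpha_r\xi_r\phi_r(z)\Big|.\tag{4.0.2}$$

Two lemmas are needed. The first extends the Rademacher–Menshov inequality, using the reduction of monotone weights to partial sums found in Beran and Dümbgen (1998). The second is a dimension-free bound of Kolmogorov–Rogozin type, proved by the method of Esseen (1968).

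**LEMMA 4.1**

*Let $Z_1,\dots,Z_N$ be random linear forms on a real space of dimension $\nu$. Let $v_0,\dots,v_N$ be nonnegative quadratic forms, with $v_0$ positive definite and $\sum_{r\ge1}v_r\le Tv_0$. Suppose that*
$$E\Big(\sum_{r\in J}Z_r(p)\Big)^2\le\sum_{r\in J}v_r(p)$$
*for every $p$ and every interval $J$. Then there is $W$ with $EW^2\le C\nu^2\log^2(2N)\log^3(2+T)$ such that, for all $p$ and all monotone $w\in[0,1]^N$,*
$$\Big|\sum w_rZ_r(p)\Big|\le W\Big\{v_0(p)+\sum w_r^2v_r(p)\Big\}^{1/2}.$$

**LEMMA 4.2**

*Let $Y_i$ be i.i.d. Euclidean vectors with $P(|Y_1-Y_2|\ge a)\ge\eta$, where $a,\eta>0$. For every vector $y$, every $t\ge a$ and every $0<u<1$,*
$$P\Big(\Big|\sum_{i=1}^nY_i-y\Big|\le t\Big)\le Cu+2\exp\Big(-\frac{n\eta u^2a^2}{4t^2}\Big),$$
*where $C$ is absolute.*

The proofs are given in the appendices.

Suppose $f\le B$ and $m\le n^A$. Apply Lemma 4.1 with $\nu=1$, $Z_r=\gamma_r\xi_r$, $v_r=B\gamma_r^2/n$ and $v_0=B/n^2$. Since $\alpha(1-\alpha)=(1-\alpha)-(1-\alpha)^2$, we obtain, for all $\alpha\in\mathcal D$,
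$$\Big|\sum(1-\alpha_r)\gamma_r\xi_r\Big|+\Big|\sum\alpha_r(1-\alpha_r)\gamma_r\xi_r\Big|\le W_1\sqrt{\frac{b^2+1/n}n},\qquad EW_1^2\le CL^5.\tag{4.0.3}$$

### 4.1 Arbitrary Orthonormal Systems

No boundedness, smoothness or localization of the system is assumed here, and the system may depend on $n$, $s$ and $R$.

**THEOREM 4.3**

*Let $s>2$ and $A\ge1$. There is a constant $a$ with the following property. For every orthonormal system with $m\le n^A$, there is $f\in\mathcal F$ with $f\le3$ such that*
$$P_f\Big(\min_{\alpha\in\mathcal D_+}\|\hat f_\alpha-f\|^2\ge\rho_n(\log n)^{-a}\Big)\ge1-o(1).$$
*The term $o(1)$ does not depend on the system.*

**PROOF**

Draw $z$ uniformly, and then draw the sample from $f^z$. Put $\Lambda:=I+1/n$. Write $U\preceq U'$ if $U\le L^{C}U'$ simultaneously for all $\alpha\in\mathcal D$, with joint probability tending to one uniformly over systems.

For almost every $z$, the vector $(\phi_r(z))_{r\le m}$ lies in the essential range of $(\phi_r)_{r\le m}$. At such a point $\alpha\in\mathcal D_+$ implies $\hat f_\alpha(z)\ge0$, so (4.0.2) applies. We bound its three terms.

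*Step 1.* By (4.0.1), (4.0.3) and Markov's inequality,
$$b^2+\sum\alpha_r^2\xi_r^2\preceq\Lambda.\tag{4.1.1}$$

*Step 2.* We show that
$$1+\sum\alpha_r^2\phi_r(z)^2\preceq n\Lambda.\tag{4.1.2}$$
Let $\Phi_j:=(\phi_1,\dots,\phi_j)$. Let $\lambda_j$ be the largest number such that $\{|\Phi_j|^2\ge\lambda_j\}$ has Lebesgue measure at least $L^{-2}$. Then $\lambda_j$ is nondecreasing, $\lambda_j\le jL^2$, and $\{|\Phi_j|^2>\lambda_j\}$ has measure at most $L^{-2}$.

Divide the indices into $O(L)$ intervals. On the initial interval, which may be empty, $\lambda_j<24$. On each of the others, $\lambda_j\ge24$ and $\lambda_j$ varies by at most a factor $2$. With probability $1-O(1/L)$, we have $|\Phi_{j'}(z)|^2\le\lambda_{j'}$ at the last index $j'$ of every interval. The initial interval then contributes at most $24$ to (4.1.2). Any other interval, with first index $j$, contributes at most $2\alpha_j^2\lambda_j$.

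Fix such a $j$, and condition on $z$. Since $f^z(x)\ge c|x-z|^2$, a set of measure at least $L^{-2}$ has probability at least $cL^{-2-4/d}\ge cL^{-6}$. For a unit vector $e$ we have $E\langle e,\Phi_j(X_2)\rangle^2\le3$, so
$$P\big(\langle e,\Phi_j(X_2)\rangle\ge\sqrt{\lambda_j}/2\big)\le12/\lambda_j\le1/2.$$
Taking $e$ in the direction of $\Phi_j(X_1)$ gives
$$P\big(|\Phi_j(X_1)-\Phi_j(X_2)|\ge\sqrt{\lambda_j}/2\big)\ge cL^{-6}.$$
Apply Lemma 4.2 with $u=L^{-2}$ and $t^2=n\lambda_jL^{-12}/4$. With probability $1-O(L^{-2})$,
$$\lambda_j\le4L^{12}\,n\sum_{r\le j}\xi_r^2.$$
This holds for all the first indices at once with probability $1-O(1/L)$. Since $\alpha_j^2\sum_{r\le j}\xi_r^2\le\sum\alpha_r^2\xi_r^2$, inequality (4.1.2) follows from (4.1.1).

*Step 3.* By the Cauchy–Schwarz inequality, (4.1.2) and $\|q^z\|\le Cn^{-1/2}$, we have $|K_\alpha q^z(z)|\preceq\sqrt\Lambda$.

Given $z$, apply Lemma 4.1 with $Z_r=\xi_r\phi_r(z)$, $v_r=3\phi_r(z)^2/n$ and $v_0=3/n$. For the points $z$ retained in Step 2 we may take $T=mL^2$. Together with (4.1.2), this gives
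$$\Big|\sum\alpha_r\xi_r\phi_r(z)\Big|\preceq\sqrt\Lambda.$$

*Step 4.* For $p\in V$, let $p^\perp$ be its component orthogonal to $\phi_0,\dots,\phi_m$. Use $z$ as the source of randomness in Lemma 4.1, with
$$Z_r(p)=\langle p,\phi_r\rangle\phi_r(z),\qquad Z_{m+1}(p)=p^\perp(z),\qquad v_r(p)=EZ_r(p)^2,\qquad v_0(p)=\|p\|^2/n.$$
The hypotheses hold by orthogonality, with $T=n$. The weights $(1-\alpha_1,\dots,1-\alpha_m,1)$ are monotone. Hence, simultaneously for all $p\in V$,
$$|(p-K_\alpha p)(z)|\preceq\|p-K_\alpha p\|+\|p\|/\sqrt n.$$
This uniformity permits the choice $p=p^z$. As $\|p^z-K_\alpha p^z\|\le b+\|q^z\|$, the right side is $\preceq\sqrt\Lambda$.

Now (4.0.2) gives $\delta^2\le L^C(I+1/n)$ throughout $\mathcal D_+$, with joint probability tending to one. Since $n\delta^2$ is of the order of a positive power of $n$, the term $1/n$ is negligible. By Fubini's theorem some fixed $z$ has the required property. ∎

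### 4.2 Cross-validation Under the Constraint

From now on we use the trigonometric system. It consists of the pairs $\sqrt2\cos2\pi k\cdot x$, $\sqrt2\sin2\pi k\cdot x$, one for each $\pm k\ne0$, listed in order of nondecreasing $|k|$. We take $m=\lfloor n/L^2\rfloor$.

Put $\Delta_r:=\overline{\phi_r^2}-\bar\phi_r^2$. The cross-validatory statistics of Rossi (1988) are
$$S_r:=\bar\phi_r^2-\frac{\Delta_r}{n-1},\qquad G_r:=\bar\phi_r^2+\frac{\Delta_r}{(n-1)^2}.$$
The $L_2$ criterion is $\sum(\alpha_r^2G_r-2\alpha_rS_r)$. The $A_2$ criterion has $\bar\phi_r^2$ in place of $G_r$. Let $CV$ denote either criterion, and put $Q:=b^2+D/n$.

**LEMMA 4.4**

*If $f\le B$, there are random variables $Z$ and $W\ge1$, with $EW^2\le CL^5$, such that for all $\alpha\in\mathcal D$*
$$Q\le4I+CW^2/n,\qquad|CV-I-Z|\le W\sqrt{Q/n}.$$

**PROOF**

Let
$$U_r:=\frac1{n(n-1)}\sum_{i\ne i'}(\phi_r(X_i)-\gamma_r)(\phi_r(X_{i'})-\gamma_r).$$
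Then $S_r=\gamma_r^2+2\gamma_r\xi_r+U_r$ and $\xi_r^2=U_r+\Delta_r/(n-1)$.

For an interval $J$, the sum $\sum_{r\in J}U_r$ is a degenerate U-statistic with variance at most $2B^2|J|/(n(n-1))$. By Lemma 4.1, both $|\sum\alpha_rU_r|$ and $|\sum\alpha_r^2U_r|$ are at most $W_2\sqrt D/n$, where $EW_2^2\le CL^5$. Let $W$ be a sufficiently large multiple of $1+W_1+W_2$.

For every $j$ we have $\sum_{r\le j}\phi_r^2\ge j-1$. Summation by parts gives
$$\sum\alpha_r^2\Delta_r\ge D-1-\|\hat f_\alpha\|^2\ge D-1-2I-2B.$$
Hence (4.0.1) and (4.0.3) imply
$$Q\le I+(1+2I+2B)/n+W\sqrt{Q/n}.$$
This yields the first inequality.

For the $A_2$ criterion, direct expansion shows that $CV-I$ differs from
$$2\sum(1-\alpha_r)\gamma_r\xi_r-2\sum\alpha_rU_r$$
by a term free of $\alpha$. The $L_2$ criterion adds a term between $0$ and $2D/(n-1)^2\le C\sqrt D/n$. The second inequality follows. ∎

These bounds are uniform in $\alpha$, so they apply to a random feasible set.

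**THEOREM 4.5**

*Let $f\le B$, let $\mathcal A$ be $\mathcal D_+$ or $\mathcal D$, and let $\hat\alpha$ minimize $CV$ over $\mathcal A$. For $0<\eta\le1$,*
$$E\,I(\hat\alpha)\le(1+\eta)\,E\min_{\alpha\in\mathcal A}I(\alpha)+\frac{C\log^5n}{\eta n}.$$

**PROOF**

By Lemma 4.4, $|CV-I-Z|\le\eta I/3+CW^2/(\eta n)$ on $\mathcal D$. Compare $\hat\alpha$ with a minimizer of $I$ over $\mathcal A$, use $(1+\eta/3)/(1-\eta/3)\le1+\eta$, and take expectations. ∎

### 4.3 A Comparison of Constrained and Corrected Estimates

In the trigonometric system the noise is small at a zero of $f$. This removes the logarithm from Theorem 4.3.

**LEMMA 4.6**

*If $f(x)\le C|x|^2$, then with probability at least $1-1/n$, for all $\alpha\in\mathcal D$,*
$$\Big|\sum\alpha_r\xi_r\phi_r(0)\Big|\le C\sqrt{LD^{1-1/d}/n}+C\sqrt{D/n}.$$

**PROOF**

The partial sum $Y_j:=\sum_{r\le j}\xi_r\phi_r(0)$ is the centered sample mean of $J_j:=\sum_{k\in\Gamma_j}e_k$. Here $\Gamma_j$ contains the lattice points of an open ball of radius $O(j^{1/d})$ and is contained in its closure.

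The set $\Gamma_j$ meets each line parallel to an axis in an interval, and it meets $O(j^{1-1/d})$ such lines. By (2.1.1), $EJ_j(X_1)^2\le Cj^{1-1/d}$. Also $|J_j|\le Cj$. Bernstein's inequality gives, with the stated probability,
$$|Y_j|\le C\sqrt{Lj^{1-1/d}/n}+CLj/n\qquad(j\le m).$$

Let $j(u):=\#\{r:\alpha_r>u\}$ and $Y_0:=0$. The sum to be bounded equals $\int_0^1Y_{j(u)}du$. Now use $j(u)\le D/u^2$ in the first term, and $\int_0^1j(u)\,du\le\sqrt{mD}$ in the second. ∎

**THEOREM 4.7**

*Let $s>0$ and $B\ge3$. Suprema are over $f\in\mathcal F$ with $f\le B$.*

*(i) If $\hat\alpha$ minimizes $CV$ over $\mathcal D_+$, then $\sup E\|\hat f_{\hat\alpha}-f\|^2\le C\rho_n$.*

*(ii) Every rule $\hat\alpha$ with values in $\mathcal D_+$ has $\sup E\|\hat f_{\hat\alpha}-f\|^2\ge c\rho_n$.*

*(iii) Minimizing $CV$ over $\mathcal D$, and then projecting the estimate in $L_2$ onto the set of densities, gives maximal risk at most $Cn^{-2s/(2s+d)}$.*

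**PROOF**

(i) The policy of Lemma 2.3 has $O(h^{-d})=o(m)$ nonzero terms, and it lies in $\mathcal D_+$ with probability at least $1-1/n$. When it does not, the policy $0$ has loss at most $R^2$. Apply Theorem 4.5.

(ii) For $s\le2$ this is the classical bound. For $s>2$ take $f=f^0$ in (4.0.2). The function $p^0-K_\alpha p^0$ belongs to $V$, so its value at $0$ is at most $C(b+\|q^0\|)$ in absolute value. Also $|K_\alpha q^0(0)|\le C\sqrt{D/n}$. On the event of Lemma 4.6, every $\alpha\in\mathcal D_+$ therefore satisfies
$$\delta\le C\sqrt Q+C\sqrt{L(nQ)^{1-1/d}/n}.$$
If $Q\le\delta^2$, the last term is $o(\delta)$. Hence $Q\ge c\rho_n$ throughout $\mathcal D_+$. By Lemma 4.4, $\min_{\mathcal D_+}I\ge c\rho_n$ with probability tending to one.

(iii) In Theorem 4.5, compare with the multipliers $1\{|k|\le n^{1/(2s+d)}\}$. Projection onto a closed convex set containing $f$ does not increase the loss, as in Gajek (1986). ∎

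## 5. An Example and Some Notes

### 5.1 A Fixed Density

The densities of Lemma 2.1 change with $n$, but the loss also occurs for a fixed density. Let $d=1$ and
$$f(x)=\frac{3\pi}4\sin^3\pi x,\qquad0\le x<1.$$
Its Fourier coefficients are
$$f_k=\frac9{(4k^2-1)(4k^2-9)}.$$

**THEOREM 5.1**

*For this density, cross-validation over $\mathcal D$ has risk $O(n^{-7/8})$. Cross-validation over $\mathcal D_+$ has risk of exact order $n^{-6/7}$, and no rule with values in $\mathcal D_+$ has risk of smaller order.*

**PROOF**

The projection estimator with frequencies $|k|\le N$ has squared bias $O(N^{-7})$, uniform bias $O(N^{-3})$ and variance $O(N/n)$. Taking $N=n^{1/8}$ in Theorem 4.5 gives the first assertion. Taking $N=n^{1/7}$ and using Lemma 2.2 and (2.3.1), with $u=Cn^{-3/7}$, gives the constrained upper bound in the same way.

For the lower bound, let $a_k$ be the multiplier of $\cos2\pi kx$, with $a_k=0$ for omitted terms. Then $a_k\le1/2$ for $k\ge4D$. We have $f(0)=0$, $f_1=-3/5$, and $f_k\ge ck^{-4}$ for $k\ge2$. Thus
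$$K_\alpha f(0)=-2\sum_{k\ge1}(1-a_k)f_k\le\sqrt2\,b-cD^{-3}.$$
By Lemma 4.6, with probability tending to one every $\alpha\in\mathcal D_+$ satisfies
$$(nQ)^{-3}\le D^{-3}\le C\sqrt Q+C\sqrt{L/n}.$$
This forces $Q\ge cn^{-6/7}$, and Lemma 4.4 transfers the bound to $I$. ∎

### 5.2 Some Notes on the Results

The loss of $d/2$ derivatives comes from the gap between uniform and integrated bias on a Sobolev ball. On a periodic Hölder ball of order $s>2$ there is no such gap, since a smooth decreasing cutoff equal to one near the origin has uniform bias $O(h^s)$. Lemma 2.2 with $h=n^{-1/(2s+d)}$, formula (2.3.1) and Theorem 4.5 then show that constrained cross-validation attains the usual rate there.

The lower bounds of section 4 concern decreasing multipliers in a system fixed before the data are seen. They do not cover a data-dependent basis or initial guess, or data-dependent multipliers that are not monotone. We have not determined the exact constant for $s\le2+d/2$, or whether the logarithmic factor in Theorem 4.3 is needed for some system.

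For practice, Theorem 4.7 settles the order of two operations. On the Sobolev balls considered here, with $s>2$, cross-validating first and correcting afterwards is better in maximal risk, by a power of $n$, than imposing nonnegativity on the decreasing policy.

## Appendix 1. The Proof of Lemma 4.1

By reversing the indices, it suffices to treat nonincreasing $w$. Put
$$Y_j:=\sum_{r\le j}Z_r,\qquad A_j:=v_0+\sum_{1\le r\le j}v_r.$$
An initial segment is a disjoint union of dyadic intervals, at most one of each length. The Cauchy–Schwarz inequality therefore gives the Rademacher–Menshov bound
$$E\max_{j\le j'}Y_j(p)^2\le\log_2^2(2N)\,A_{j'}(p).$$

Group the indices by the integer part of $\log_2(\det A_j/\det v_0)$. There are at most $1+\nu\log_2(1+T)$ groups. Let $j$ belong to a group with last index $j'$. The eigenvalues of $A_{j'}$ relative to $A_j$ are at least $1$ and have product at most $2$. Hence $A_{j'}\le2A_j$.

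Take a basis $p_1,\dots,p_\nu$ that is orthonormal for $A_{j'}$. For all $p$ and all $j$ in the group,
$$Y_j(p)^2\le2A_j(p)\sum_{i=1}^\nu\max_{l\le j'}Y_l(p_i)^2.$$
Summing over the groups gives a random variable $H$ with
$$|Y_j(p)|\le HA_j(p)^{1/2}\ \text{ for all }j,p,\qquad EH^2\le C\nu^2\log^2(2N)\log(2+T).$$

Now put $j(u):=\#\{r:w_r>u\}$ and $\beta^2:=v_0(p)+\sum w_r^2v_r(p)$. Then $A_{j(u)}(p)\le\beta^2\min(u^{-2},1+T)$. Therefore
$$\Big|\sum w_rZ_r(p)\Big|=\Big|\int_0^1Y_{j(u)}(p)\,du\Big|\le H\beta\big\{1+\tfrac12\log(1+T)\big\}.\qquad∎$$

## Appendix 2. The Proof of Lemma 4.2

Let $S:=\sum Y_i-y$, let $\psi$ be the characteristic function of $Y_1$, and let $G$ be an independent standard normal vector. Then
$$P(|S|\le t)\le2Ee^{-|S|^2/(2t^2)}=2Ee^{i\langle G,S\rangle/t}\le2E|\psi(G/t)|^n\le2Ee^{-n\Psi(G)/2},$$
where
$$\Psi(G):=1-|\psi(G/t)|^2=E\big[1-\cos(\langle G,Y_1-Y_2\rangle/t)\mid G\big].$$

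Put $\tau:=a/t\le1$. Given $Y_1,Y_2$ with $|Y_1-Y_2|\ge a$, the argument of the cosine is normal with standard deviation at least $\tau$. Its density modulo $2\pi$ is at most $C/\tau$. The set where $1-\cos\le u^2\tau^2$ is an arc of length at most $Cu\tau$, so it has conditional probability at most $Cu$.

Apply Fubini's theorem and Markov's inequality on the event $|Y_1-Y_2|\ge a$. They show that $\Psi(G)\ge\eta u^2\tau^2/2$ outside a set of $G$ of probability at most $2Cu$. Substituting this in the first display proves the lemma. ∎

## References

Beran, R. and Dümbgen, L. (1998). Modulation of estimators and confidence sets. *Ann. Statist.* 26.

Bowman, A. W. (1984). An alternative method of cross-validation for the smoothing of density estimates. *Biometrika* 71.

Bretagnolle, J. and Huber, C. (1979). Estimation des densités: risque minimax. *Z. Wahrsch. Verw. Gebiete* 47.

Čencov, N. N. (1962). Evaluation of an unknown distribution density from observations. *Soviet Math.* 3.

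Dalelane, C. (2005). Exact oracle inequality for a sharp adaptive kernel density estimator. arXiv:math/0504382.

del Aguila Pla, P. and Unser, M. (2022). Bona fide Riesz projections for density estimation. arXiv:2204.13606.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. *Ann. Statist.* 19.

Efroimovich, S. Yu. and Pinsker, M. S. (1982). Estimation of square-integrable probability density of a random variable. *Problems Inform. Transmission* 18.

Esseen, C. G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* 9.

Gajek, L. (1986). On improving density estimators which are not bona fide functions. *Ann. Statist.* 14.

Glad, I. K., Hjort, N. L. and Ushakov, N. G. (2003). Correction of density estimators that are not densities. *Scand. J. Statist.* 30.

Hall, P. and Murison, R. D. (1993). Correcting the negativity of high-order kernel density estimators. *J. Multivariate Anal.* 47.

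Li, K.-C. (1982). Minimaxity of the method of regularization on stochastic processes. *Ann. Statist.* 10.

Rigollet, P. (2006). Adaptive density estimation using the blockwise Stein method. *Bernoulli* 12.

Rosenblatt, M. (1956). Remarks on some nonparametric estimates of a density function. *Ann. Math. Statist.* 27.

Rossi, R. J. (1988). *Nonparametric Density Estimation by Generalized Expansion Estimators: A Cross-validation Approach.* Ph.D. thesis, Oregon State University.

Rudemo, M. (1982). Empirical choice of histograms and kernel density estimators. *Scand. J. Statist.* 9.

Terrell, G. R. and Scott, D. W. (1980). On improving convergence rates for nonnegative kernel density estimators. *Ann. Statist.* 8.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Wahba, G. (1975). Optimal convergence properties of variable knot, kernel, and orthogonal series methods for density estimation. *Ann. Statist.* 3.

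Wahba, G. (1981). Data-based optimal smoothing of orthogonal series density estimates. *Ann. Statist.* 9.

Watson, G. S. (1969). Density estimation by orthogonal series. *Ann. Math. Statist.* 40.

Whittle, P. (1958). On the smoothing of probability density functions. *J. Roy. Statist. Soc. B* 20.
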